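# Optimal Transport Between Images Is as Hard as Maximum Flow for $L_p^p$ Costs with $p>1$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers for optimal transport (OT) between images rely on the geometry of the ground cost. We show that this geometry usually leaves room for arbitrary networks. Let $c(x,y)=\|x-y\|^p$, with $p>1$ and a differentiable, strictly convex norm on $\mathbb R^2$, and suppose that $c$ is not a quadratic form. Deciding whether an $N$-node network carries a flow of given value then reduces to one exact OT problem between images with $O(N^2)$ pixels. For bipartite perfect matching, four gray levels suffice. For the $L_p^p$ cost with integer $p\ge3$ and pixel values written in binary, OT between images is P-complete. For scattered supports we prove a dichotomy for smooth nondegenerate planar costs. Under the weak Ma–Trudinger–Wang condition, the tight dual constraints can locally encode only planar graphs. Wherever the condition fails, they can encode every bipartite graph. The quadratic cost and the case $p=1$ also encode only planar graphs, and we leave their parallel complexity open.

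## I. Introduction

The Kantorovich–Wasserstein (KW) distance compares two images through the cheapest way of moving one onto the other. For images with $M$ pixels, this is a linear program with $M^2$ variables. Its cost matrix is fixed and highly structured, so one may hope that it is much easier than a general network flow problem, particularly on parallel hardware. This paper shows that the hope fails for exact computation with every $L_p^p$ cost, $p>1$, except possibly $p=2$.

### A. Related work and existing challenges

**Algorithms that use the grid.** Ling and Okada [1] gave a flow model with $O(M)$ arcs for the $L_1$ cost. Auricchio et al. [2] gave one with $O(M^{1.5})$ arcs for separable costs on square images, including all $L_p^p$ costs. For $p=2$, Zhang, Gu, Yuan and Sun [3] solve that model by a parallel Halpern iteration, HOT. Jacobs and Phillips [4] solve it exactly with an almost-linear flow algorithm.

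**Challenges in proving hardness.** Blanchet et al. [5] reduce bipartite matching to OT by writing the graph into the cost matrix. As observed in [3], this says nothing about a fixed ground cost on a grid. Rohatgi's conditional lower bounds [6] need growing dimension. In $\mathbb R^3$ one can lay out a graph with wires, as Andoni, Naor and Neiman [7] do for metric embeddings. In the plane, wires must cross without exchanging mass. We know of no earlier reduction that achieves this for a power cost.

**Regularity theory.** Ma, Trudinger and Wang [8] introduced a fourth-order condition on the cost to prove that optimal maps are smooth. Loeper [9] showed that its weak form, A3w, amounts to a maximum principle; see also [10]. The principle makes Laguerre cells connected, which the Newton method of [11] uses. It is known that Euclidean powers with $1<p\ne2$ violate it. Our constructions start from Loeper's observation that a violation disconnects a cell.

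**Table I.** Reductions from graph problems to OT.

| Ground cost | Graph problem | Size of the OT instance |
|---|---|---|
| Depends on the graph [5] | Matching, $N$ nodes | $O(N)\times O(N)$ cost matrix |
| Fixed $L_p^p$, $1<p\ne2$ (Theorem 1) | Flow of given value, $N$ nodes | $O(N^2)$ pixels |
| Fixed $L_p^p$, rational $1<p\ne2$ (Theorem 3) | Minimum-cost flow, $m$ arcs | At most $5m$ points in $\mathbb Z^2$ |

### B. Contributions

Call $c(x,y)=\|y-x\|^p$ a *power cost* if $p>1$ and the norm on $\mathbb R^2$ is strictly convex and $C^1$ away from the origin. Call it *quadratic* if $p=2$ and the norm comes from an inner product. Our results are the following.

1. For every non-quadratic power cost, the decision version of maximum flow reduces to exact OT between images. The number of pixels is linear in the number of entries of the capacity matrix (Theorem 1).
2. For $L_p^p$ with integer $p\ge3$ and binary-encoded masses, OT between images is P-complete (Corollary 1). For every non-quadratic power cost, polynomial-size arithmetic networks need depth $\Omega(M^{1/4})$ to compute the exact value on real inputs (Corollary 2). The latter bound is unconditional.
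3. A smooth nondegenerate planar cost locally encodes only planar graphs if it satisfies A3w, and all bipartite graphs near any point where it does not (Theorem 2).
4. For $L_p^p$ and Euclidean $p$th-power costs with rational $1<p\ne2$, minimum-cost flow with $m$ arcs reduces to exact OT on $O(m)$ points in the plane (Theorem 3).

These results concern exact or high-accuracy computation. They do not conflict with bounds of order $1/\varepsilon$. Nor do they give a superlinear sequential lower bound, since flows can be computed in almost-linear time [12].

Section II explains how a cost encodes a graph. Sections III and IV treat images and scattered supports, and Section V concludes.

**Notation.** The Euclidean norm is $|\cdot|$. For a power cost we write $h=\|\cdot\|^p$. This function is $C^1$ and strictly convex, so $\nabla h$ is injective. The $L_p^p$ cost has $h(z)=|z_1|^p+|z_2|^p$. Implied constants depend only on the cost and on the base points chosen for it.

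## II. Kantorovich–Wasserstein distances and realized graphs

### A. Flows as transport plans

Let $\mu$ and $\nu$ be nonnegative masses of equal total on finite families of points $(x_v)$ and $(y_e)$. Their OT value is

$$W_c(\mu,\nu)=\min\Big\{\sum_{v,e}c(x_v,y_e)\pi_{ve}:\ \pi\ge0,\ \sum_e\pi_{ve}=\mu_v,\ \sum_v\pi_{ve}=\nu_e\Big\}.$$

Normalizing the total mass only rescales this value. Given potentials $\phi_v,\psi_e$, define the reduced costs $r(v,e)=c(x_v,y_e)-\phi_v-\psi_e$. Every plan then costs

$$\Theta+\sum_{v,e}r(v,e)\pi_{ve},\qquad \Theta=\sum_v\mu_v\phi_v+\sum_e\nu_e\psi_e. \tag{1}$$

Let $v$ and $e$ range over the vertices and edges of a simple graph. We say that $c$ *realizes* the graph with gap $\gamma>0$ if there are points and potentials with

$$r(v,e)=0\ \text{ for } v\in e,\qquad r(v,e)\ge\gamma\ \text{ for } v\notin e.$$

It *weakly realizes* the graph if every incident reduced cost is smaller than every nonincident one.

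Orient a finite graph, and consider flows with $-l_e\le f_e\le u_e$ and net outflow $d_v$ at each vertex, where $\sum_v d_v=0$. Set

$$\nu_e=l_e+u_e,\qquad \mu_v=d_v+\sum_{e\text{ leaves }v}l_e+\sum_{e\text{ enters }v}u_e. \tag{2}$$

The next statement is the classical removal of arc capacities.

**Proposition 1.** *The formulas $\pi_{\mathrm{tail}(e),e}=l_e+f_e$ and $\pi_{\mathrm{head}(e),e}=u_e-f_e$ give a bijection between feasible flows and plans supported on incident pairs.*

*Proof.* The two entries sum to $\nu_e$. They are nonnegative exactly when $f_e$ obeys its bounds. The entries at $v$ sum to $\mu_v$ exactly when the net outflow at $v$ is $d_v$. ∎

### B. Costs that realize only planar graphs

A cost satisfies *Loeper's principle* on $U\times U'\subset\mathbb R^2\times\mathbb R^2$ if the following holds. For all $x,x'\in U$ and $y\in U'$, there is a path in $U$ from $x$ to $x'$ on which every function $c(\cdot,y')-c(\cdot,y)$, $y'\in U'$, attains its minimum at an endpoint. Quadratic costs satisfy it with straight paths, because these functions are affine.

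**Proposition 2.** *If $c$ satisfies Loeper's principle, or if $c(x,y)=\|x-y\|$ for any norm, then every finite weakly realized graph is planar.*

*Proof.* By the Hanani–Tutte theorem [13], a continuous map of a nonplanar graph into the plane makes two vertex-disjoint edges meet. We give a map without such a meeting.

In the first case, draw $e=\{v,v'\}$ along the path associated with $x_v,x_{v'},y_e$. For vertex-disjoint edges $e,e'$, the function

$$c(\cdot,y_{e'})-\psi_{e'}-c(\cdot,y_e)+\psi_e$$

is positive at both ends of $e$ and negative at both ends of $e'$. It therefore has opposite signs on the two paths.

In the second case, draw $e$ as the polygonal line $x_v\,y_e\,x_{v'}$. Suppose that $[x_v,y_e]$ meets $[x_w,y_{e'}]$, with $w\in e'$. The triangle inequality gives $r(v,e')+r(w,e)\le r(v,e)+r(w,e')$, which is impossible for vertex-disjoint edges. ∎

## III. A reduction from maximum flow to OT between images

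We first show that every non-quadratic power cost realizes a periodic array of crossing wires on $\mathbb Z^2$. We then load a network onto that array.

### A. A periodic crossbar

The following fact is close in spirit to the classical characterizations of inner product spaces by the Pythagorean identity.

**Proposition 3.** *For a non-quadratic power cost there are $\omega\ne0$, $z\in\mathbb R^2$ and $t_-<t_0<t_+$ such that $G_{\omega,z}(t)=h(t\omega-z)-h(t\omega)$ satisfies*

$$G_{\omega,z}(t_0)<\min\{G_{\omega,z}(t_-),G_{\omega,z}(t_+)\}. \tag{3}$$

*Proof.* Suppose not, so that every $G_{\omega,z}$ is quasi-concave. Fix $\omega$ with $\|\omega\|=1$, and choose $z$ with $\|z\|=1$ and $\langle\nabla h(\omega),z\rangle=0$. For $\epsilon>0$, homogeneity gives

$$G_{\omega,z-\epsilon\omega}(t)=(p\epsilon+o(1))\,t^{p-1}\qquad(t\to+\infty).$$

A quasi-concave function tending to $+\infty$ on the right is nondecreasing. Letting $\epsilon\to0$ shows that $G_{\omega,z}$ is nondecreasing. The same argument with $-\omega$ shows that it is nonincreasing. Hence it is constant, and

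$$\|t\omega+sz\|^p=|t|^p+|s|^p\qquad(s,t\in\mathbb R). \tag{4}$$

Every unit vector $\omega$ has such a partner $z$. The linear isometries of the norm therefore act transitively on its unit circle. They form a compact group and so preserve an inner product. It follows that the norm comes from an inner product. Then $z$ is orthogonal to $\omega$, and (4) gives $2^{p/2}=2$. Thus $c$ is quadratic. ∎

A *crossbar* is a graph consisting of:

- pairwise disjoint two-way infinite paths $R_i$ and $C_j$, $i,j\in\mathbb Z$, called rows and columns;
- pairwise disjoint paths $P_{ij}$ from $R_i$ to $C_j$, called connectors, whose inner vertices lie on no row or column.

A realization has *period* $T$ if translation by $(jT,iT)$ carries the points of $R_0,C_0,P_{00}$ to those of $R_i,C_j,P_{ij}$ and preserves reduced costs.

**Proposition 4.** *Every non-quadratic power cost realizes a crossbar with an integer period.*

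*Proof.* A *site* is a point $x$ with a weight $\phi$. Its *price* at $y$ is $h(y-x)-\phi$. In a periodic family of sites, those of least price *win* at $y$. Since $h$ is coercive, a site can win only within some distance $\rho$ of itself. One value of $\rho$ serves for all the small perturbations made below. Call two sites *adjacent* if they are the only winners at some point. We find a crossbar in this adjacency graph.

*Step 1: Two sites per period.* Take the data of Proposition 3 and a number $w$ strictly between the two sides of (3). Place a site of weight $0$ at the origin and one of weight $w$ at $z$. Repeat both along $T\mathbb Z^2$. For a large integer $T$, the origin is the only winner at $t_\pm\omega$, and $z$ is the only winner at $t_0\omega$. We also require $S=[t_-\omega,t_+\omega]$ to lie in the interior of $Q=[-T/2,T/2]^2$.

*Step 2: Roads.* Choose a simple polygonal arc $\Gamma_1\supset S$ joining the midpoints of the left and right sides of $Q$. Choose another, $\Gamma_2$, joining the midpoints of the bottom and top sides and meeting $\Gamma_1$ only at $t_0\omega$. Apart from their endpoints, both arcs lie in the interior of $Q$. With $S^\circ$ the open segment, define the *roads*

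$$H_i=\bigcup_j\big((\Gamma_1\setminus S^\circ)+(jT,iT)\big),\qquad V_j=\bigcup_i\big(\Gamma_2+(jT,iT)\big).$$

They are closed and pairwise disjoint. Each $V_j$ is connected, whereas $H_i$ has one gap per period.

*Step 3: Separating the roads.* Fix $x\in\{0,z\}$. Let $K_x$ be the compact set where $x$ wins, and put $J_x(y)=\nabla h(y-x)$. For each road $Z$, let $Z^x=J_x(Z\cap K_x)$. These compact sets are pairwise disjoint, and finitely many are nonempty.

For $x=0$, homogeneity shows that $\Sigma=J_0(S)$ is a straight segment. Add it to the set belonging to $H_0$. The sets remain disjoint, because $S$ meets another road only at $t_0\omega\notin K_0$. For $x=z$, let $\Sigma$ be the single point $J_z(t_0\omega)$.

In either case, let $s_\pm$ be the endpoints of $\Sigma$ and define

$$\Phi(s)=\big(|s-s_-|+|s-s_+|-|s_+-s_-|\big)^2.$$

This is the square of a nonnegative convex function whose positive level sets are ellipses. It can therefore be affine on a nondegenerate segment only if that segment lies in $\Sigma$. Consequently, a supporting affine function touches $\Phi$ in at most one of the sets $Z^x$. By compactness, there is $\eta>0$ such that a function supporting $\Phi$ at a point of one set is at most $\Phi-\eta$ on all the others.

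For each nonempty $Z^x$, choose finitely many functions supporting $\Phi$ at points of $Z^x$ whose maximum exceeds $\Phi-\eta$ there. Give them the *label* $Z$. At points of $\Sigma$ use only the zero function, and always include it. Then:

- (a) at every point of $Z^x$, all the largest chosen functions have label $Z$;
- (b) on $\Sigma$, the zero function is the only largest one.

Replace the site $(x,\phi)$ by one child for each chosen function $\ell(s)=\langle\xi,s\rangle+\beta$. The child has position $x+\delta\xi$, weight $\phi+\delta\beta$ and the label of $\ell$. Uniformly on compact sets, its price is

$$h(y-x)-\phi-\delta\,\ell(J_x(y))+o(\delta). \tag{5}$$

Extend the children periodically, translating their labels. We claim that for small $\delta>0$:

- (i) every winner at a point of a road carries the label of that road;
- (ii) the two endpoints of each gap have the same unique winner.

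Statement (ii) follows from Step 1, (b) and (5). Suppose that (i) fails along a sequence $\delta\to0$. After translating and passing to a subsequence, the parent $x$, the function $\ell$ and the road $Z$ are fixed, and the offending points converge to some $y\in Z$. The parent wins at $y$ among the sites of Step 1, so $J_x(y)\in Z^x$. By (a) and (5), another child is strictly cheaper for small $\delta$. This contradiction proves (i).

Fix such a $\delta$. By compactness and periodicity, (i) and (ii) survive every sufficiently small uniform change of the weights.

*Step 4: Removing triple ties.* Let $T_1>2\rho$ be a multiple of $T$, and perturb the weights $T_1$-periodically. Sites that win at a common point lie in different orbits, so their weights vary independently.

Put $\mathcal N=(\Gamma_1\cup\Gamma_2)+T\mathbb Z^2$. A tie of three given sites on $\mathcal N$ forces their two weight differences into the image of $\mathcal N$ under a $C^1$ map to $\mathbb R^2$. That image has measure zero. We may thus choose the perturbation so that at most two sites win at each point of $\mathcal N$.

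Winning sets are closed and locally finite. The winners along any arc of $\mathcal N$ therefore induce a connected subgraph of the adjacency graph.

*Step 5: Extracting the crossbar.* The winners along $V_0$ form a connected graph. By (ii), so do those along $H_0$. In the latter graph, take a shortest path among those whose ends differ by a nonzero multiple of $(T_1,0)$. No other two vertices of the path differ by such a multiple. Repeating it therefore gives a simple periodic path $R_0$. Obtain $C_0$ from $V_0$ in the same way.

Let $T_2$ be a common multiple of their periods. Set $R_i=R_0+(0,iT_2)$ and $C_j=C_0+(jT_2,0)$. These paths are disjoint by (i).

Since $\mathcal N$ is connected, there is a shortest path from $\bigcup_iR_i$ to $\bigcup_jC_j$. Its vertices have distinct distances from $\bigcup_iR_i$, so its translates by $T_2\mathbb Z^2$ are disjoint. Those translates are the connectors.

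For each edge $e$, choose periodically a point $y_e$ where exactly its two ends win, and let $\psi_e$ be the winning price. There are finitely many orbits of edges, and prices tend to infinity with distance. Hence the gap is positive. ∎

Moving the points to pixels could destroy the exact ties. The next proof shows that a crossbar has just enough freedom to restore them.

**Proposition 5.** *The realization in Proposition 4 can be chosen with all points in $\mathbb Z^2$. For some vector $\lambda$ and every period vector $\tau$, its potentials satisfy*

$$\phi_{v+\tau}=\phi_v+\langle\lambda,\tau\rangle,\qquad \psi_{e+\tau}=\psi_e-\langle\lambda,\tau\rangle. \tag{6}$$

*Proof.* Modulo translations, the crossbar consists of two cycles joined by a path. It thus has $k$ vertex orbits and $k+1$ edge orbits for some $k$.

The functions $\phi$ satisfying (6) for some $\lambda$ form a space of dimension $k+2$. Taking differences along edges maps this space linearly to $\mathbb R^{k+1}$. The crossbar is connected, so the kernel consists of the constants. The map is therefore onto.

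Move all points periodically to nearby rational positions. By surjectivity, a small correction of $\phi$ within this space restores

$$\phi_v-\phi_{v'}=c(x_v,y_e)-c(x_{v'},y_e)\qquad(e=\{v,v'\}).$$

Define $\psi_e=c(x_v,y_e)-\phi_v$. The reduced costs remain periodic. Since $p>1$, they tend to infinity with $|x_v-y_e|$, uniformly over small perturbations. Only finitely many orbits of nonincident pairs remain, and their reduced costs stay positive by continuity.

Finally, multiply all coordinates by a common denominator $D$ and all potentials by $D^p$. ∎

**Remark 1.** For $L_3^3$, a crossbar can be checked by hand. Place a site of weight $0$ at $(0,0)$ and sites of weight $18$ at $\pm(2,-2)$. Repeat them along the lattice generated by $(6,6)$ and $(6,-6)$. Rows and columns now run diagonally, which does not affect the reduction. Table II lists the four edge orbits.

**Table II.** A crossbar for the $L_3^3$ cost.

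| Edge point | Role | Winners | Winning price | Next price |
|---|---|---|---|---|
| $(3,3)$ | row | $(0,0),(6,6)$ | 54 | 108 |
| $(0,0)$ | column | $(-2,2),(2,-2)$ | −2 | 0 |
| $(3,-3)$ | column | $(2,-2),(4,-4)$ | −16 | 54 |
| $(2,1)$ | connector | $(0,0),(2,-2)$ | 9 | 47 |

### B. The reduction and its consequences

Let $N\ge2$, and let $a_i,b_j,u_{ij}\in[0,K]$ satisfy $\sum_i a_i=\sum_j b_j$. Consider the system

$$0\le f_{ij}\le u_{ij},\qquad \sum_jf_{ij}=a_i,\qquad \sum_if_{ij}=b_j\qquad(1\le i,j\le N). \tag{7}$$

Bipartite perfect matching is the case where $u$ is the biadjacency matrix and $a_i=b_j=K=1$.

System (7) also expresses whether a network with capacities $u_{ij}$, $i\ne j$, carries a flow of value $F$ from node $1$ to node $N$. Choose $U\ge\sum_{i\ne j}u_{ij}$ and put

$$u_{ii}=U,\quad a_i=U+F\,[i=1],\quad b_j=U+F\,[j=N],\quad K=U+F. \tag{8}$$

The off-diagonal part of a solution is such a flow. Conversely, a flow extends to a solution through $f_{ii}=a_i-\sum_{j\ne i}f_{ij}=b_i-\sum_{j\ne i}f_{ji}$, which lies in $[0,U]$.

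> **Algorithm 1.** Encoding system (7) in two images.
>
> **Step 1.** In the crossbar of Proposition 5, keep the connectors $P_{ij}$ with $1\le i,j\le N$, and the parts of the rows and columns between them.
>
> **Step 2.** Give row and column edges any orientation and $l_e=u_e=K$. Orient $P_{ij}$ from its row to its column, with $l_e=0$ and $u_e=u_{ij}$.
>
> **Step 3.** Put $d_v=a_i$ at the first vertex of $P_{i1}$, $d_v=-b_j$ at the last vertex of $P_{1j}$, and $d_v=0$ elsewhere.
>
> **Step 4.** Place the masses (2) at the pixels $x_v$ of the first image and $y_e$ of the second. Set all other pixels to zero.

**Theorem 1.** *Fix a non-quadratic power cost. Algorithm 1 produces two $O(N)\times O(N)$ images of equal mass, with entries in $[0,3K]$. The entries and the number $\Theta$ in (1) are linear in $(a,b,u,K)$. Moreover:*

1. *If (7) is feasible, then $W_c=\Theta$, and every optimal plan contains a solution of (7) among its entries.*
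2. *If (7) is infeasible, then $W_c>\Theta$. For integer data, $W_c\ge\Theta+\gamma$, where $\gamma>0$ depends only on $c$.*

*Proof.* The retained points span $O(N)$ periods in each direction. Every retained column vertex meets a column edge. That edge contributes $K\ge b_j$ to its mass, so all masses are nonnegative. The upper bound, equality of the totals and linearity follow from (2).

A feasible flow on the retained graph is constant along each connector. Summing conservation over each row and column shows that these constants solve (7). Conversely, a solution of (7) extends along the rows and columns with flows of absolute value at most $K$.

By Proposition 1, system (7) is therefore feasible exactly when some plan uses only incident pairs. Both assertions now follow from (1). For the last one, use an integral optimal plan, which sends at least one unit through a nonincident pair. ∎

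In particular, perfect matching reduces to OT between images with gray levels $\{0,1,2,3\}$.

**Corollary 1.** *Fix an integer $p\ge3$. Given two images and a threshold, all encoded as binary integers, deciding whether the $L_p^p$ transport value is at most the threshold is P-complete under logspace reductions. Thus it has no algorithm with polynomial work and polylogarithmic depth unless $\mathrm{NC}=\mathrm P$.*

*Proof.* The problem is a linear program, so it belongs to P. Deciding whether a network with binary-encoded capacities carries a flow of given value is logspace complete for P [14], [15]. Apply (8) and Algorithm 1, with threshold $\Theta$.

Normalize one potential to zero. All potentials are then integers, because the crossbar is connected and the costs are integers. By (6), they are determined by a fixed finite table. Computing the images and $\Theta$ requires only sums and products of binary integers, which can be done in logarithmic space. ∎

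An *arithmetic network* has layers of gates acting on real numbers. A gate outputs a constant, applies $+,-,\times,\div$ to two earlier values, or selects one of two earlier values according to the sign of a third. The next bound uses Mulmuley's parametric method [16] and is proved in Appendix A.

**Corollary 2.** *Fix a non-quadratic power cost. Suppose that an arithmetic network with $L$ layers of at most $B$ gates computes $W_c$ exactly for all real square histograms with $M$ pixels and equal mass. Then*

$$L(L+\log B)=\Omega(\sqrt M).$$

**Remark 2.** Long pixel values are needed in Corollary 1. With polynomially bounded integer masses, the problem is a matching problem with small weights and belongs to randomized NC [17]. In that range, Theorem 1 still transfers work and depth bounds for images to matching in dense bipartite graphs.

**Remark 3.** The quadratic cost realizes a crossbar once there are three layers. Take vertices $(2j,2i,0)$ and $(2j,2i,2)$, edge points $(2j+1,2i,0)$, $(2j,2i+1,2)$ and $(2j,2i,1)$, and $r=|x-y|^2-1$. Its exceptional status is thus confined to the plane.

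## IV. Scattered supports

When the points may be placed freely, crossings need no points of their own. The reduction then becomes linear in the number of edges.

### A. A dichotomy for smooth costs

Let $c$ be $C^\infty$ on an open set $\Omega\subset\mathbb R^2\times\mathbb R^2$, and *nondegenerate*, meaning $\det\nabla^2_{xy}c\ne0$. Consider curves $x(s)$, $y(t)$ through $(x_0,y_0)$ for which $\nabla_yc(x(s),y_0)$ and $\nabla_xc(x_0,y(t))$ are affine. Condition *A3w* requires, at $s=t=0$,

$$\partial_s\partial_t\,c(x(s),y(t))=0\quad\Longrightarrow\quad\partial_s^2\partial_t^2\,c(x(s),y(t))\le0. \tag{9}$$

We use the following published fact [9], [10]. A3w implies Loeper's principle on $U\times U'$ whenever the maps $\nabla_yc(\cdot,y)$ and $\nabla_xc(x,\cdot)$ are diffeomorphisms of $U$ and $U'$ onto convex sets. Sufficiently small discs have this property.

Our construction needs a differential version of (3). A cost has a *regular dip* if it is smooth near two pairs $(x_0,y_0)$ and $(x_1,y_0)$, and there are vectors $\xi,\zeta$, a constant $A$, and a smooth map $y(t,\beta)$ with $y(0,0)=y_0$, such that:

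- (D1) $\langle\xi,\nabla_xc(x_0,y(t,\beta))\rangle=A-\beta$ near the origin;
- (D2) the function $g(\theta,t,\beta)=c(x_1+\theta\zeta,y(t,\beta))-c(x_0,y(t,\beta))$ satisfies $g_t=0$ and $g_{tt}=-g_{t\theta}=2\kappa>0$ at the origin.

The next proposition is proved in Appendix B.

**Proposition 6.** *A smooth nondegenerate cost has a regular dip in every neighborhood of a point where A3w fails. The $L_p^p$ cost and $|x-y|^p$ have regular dips for every $p>1$, $p\ne2$.*

**Proposition 7.** *Suppose that $c$ has a regular dip. Let $\epsilon=\epsilon_0N^{-3}$, where $\epsilon_0>0$ is a sufficiently small constant. Take a simple bipartite graph with at most $N$ vertices on each side, and numbers $w(v,e)\in[0,1]$ for its incident pairs. There are points within $O(N\epsilon)$ of $x_0,x_1,y_0$, and potentials, such that*

$$r(v,e)=\epsilon^7w(v,e)\ \text{ for }v\in e,\qquad r(v,e)\ge\epsilon^7/4\ \text{ for }v\notin e.$$

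*Proof.* Denote the two sides by $v_k$ and $v'_j$. Set

$$x_{v_k}=x_1+k\epsilon\zeta,\qquad \phi_{v_k}=g(k\epsilon,k\epsilon,0)+\kappa\epsilon^2/16,$$

$$x_{v'_j}=x_0+j\epsilon^4\xi,\qquad \phi_{v'_j}=j\epsilon^4A-j^2\epsilon^7/2.$$

For $\tau,\sigma\in[0,N+1]$, put $y=y(\epsilon\tau,\epsilon^3\sigma)$ and $F_v=c(x_v,y)-c(x_0,y)-\phi_v$. Taylor expansion using (D2) and (D1) gives, respectively,

$$F_{v_k}=\kappa\epsilon^2\big((\tau-k)^2-\tfrac1{16}\big)+O(N^3\epsilon^3), \tag{10}$$

$$F_{v'_j}=\tfrac12\epsilon^7\big((\sigma-j)^2-\sigma^2\big)+O(N^2\epsilon^8). \tag{11}$$

The errors are $O(\epsilon_0)\epsilon^2$ and $O(\epsilon_0)\epsilon^7$. Thus $\tau$ selects a vertex on one side, and $\sigma$ independently selects one on the other.

For $e=\{v_k,v'_j\}$, fix $\sigma=j$. As $\tau$ runs from $k$ to $k+\frac12$, the difference $F_{v_k}-F_{v'_j}$ passes from below $-\kappa\epsilon^2/32$ to above $\kappa\epsilon^2/8$. Choose $\tau$ so that

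$$F_{v_k}-F_{v'_j}=\epsilon^7\big(w(v_k,e)-w(v'_j,e)\big). \tag{12}$$

Let $y_e$ be the resulting point, and put $\psi_e=c(x_0,y_e)+F_{v'_j}-\epsilon^7w(v'_j,e)$. The two incident reduced costs are as required.

For $k'\ne k$ we have $|\tau-k'|\ge\frac12$, so (10) gives $r(v_{k'},e)\ge\kappa\epsilon^2/8\ge\epsilon^7/4$. For $j'\ne j$, (11) gives $r(v'_{j'},e)\ge\epsilon^7/4$. ∎

**Theorem 2.** *Let $c$ be smooth and nondegenerate on an open set $\Omega\subset\mathbb R^2\times\mathbb R^2$. Exactly one of the following holds.*

1. *A3w holds throughout $\Omega$. Every point has a product neighborhood in which each finite weakly realized graph is planar.*
2. *A3w fails at some point. Every product neighborhood of that point contains a realization of every finite bipartite graph.*

*Proof.* In the first case, apply Proposition 2 on small discs. In the second, apply Propositions 6 and 7 with $w=0$. ∎

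For example, the second case includes squared geodesic distance on any smooth surface with a point of negative curvature, since A3w fails there [9].

### B. An application to minimum-cost flow

**Theorem 3.** *Fix a rational $p>1$, $p\ne2$, and let $c$ be the $L_p^p$ cost or $|x-y|^p$. Consider a feasible minimum-cost flow problem with $m$ arcs, finite capacities and integer costs in $[0,C]$, $C\ge2$. It reduces to an OT problem on at most $5m$ points of $\mathbb Z^2$, with coordinates of $O(\log(mC))$ bits. Every optimal plan contains a minimum-cost flow among its entries. Each point is computable independently in $\operatorname{polylog}(mC)$ time, and the masses require $O(m)$ additions.*

*Proof.* Delete loops and isolated vertices. Subdivide each arc once, keeping its cost on one half. The graph is now simple and bipartite, with at most $3m$ vertices and $2m$ edges. Use the masses (2) with $l_e=0$. They are nonnegative because the instance is feasible.

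Let $\bar w(v,e)$ be the cost of $e$ at its tail and zero at its head. By Proposition 1, it suffices to minimize $\bar w$ over plans on incident pairs.

Put $n=5m$ and $D=8n(C+1)$. Apply Proposition 7 with $w=\bar w/D$, and measure reduced costs in units of $\epsilon^7/D$. Solve (12) by bisection and round the points so that each reduced cost changes by at most $1/(2n)$ units. The functions in Appendix B are fixed algebraic functions, smooth at the relevant points. Hence $O(\log(mC))$ bits and bisection steps suffice. A dilation makes the coordinates integers.

Incident reduced costs are now within $1/(2n)$ of $\bar w$. All others are at least $2n(C+1)-1$.

Let $\pi$ be an optimal plan, and let $\pi^*$ correspond to a minimum-cost flow. Decompose $\pi^*-\pi$ into simple alternating cycles that agree with it in sign. Each cycle has at most $n$ entries, increases only incident entries, and is a feasible direction at $\pi$.

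If $\pi$ uses a nonincident pair, some cycle decreases it. That cycle has cost at most $n(C+1)-2n(C+1)+1<0$, a contradiction. If $\pi$ uses only incident pairs but does not minimize $\bar w$, some cycle has $\bar w$-cost at most $-1$. Its actual cost is at most $-1/2$, again a contradiction. ∎

**Remark 4.** Minimum-cost flow on planar graphs with polynomially bounded integer data takes $n\operatorname{polylog}n$ expected time [18]. By Theorem 3, the same bound for planar OT with one of these costs would give it for all graphs, with $n$ replaced by the number of arcs.

## V. Conclusion

For every non-quadratic power cost, exact OT between images contains general maximum flow, with a number of pixels linear in the size of the capacity matrix. For smooth nondegenerate planar costs, A3w decides whether the locally realizable graphs are planar or include all bipartite graphs.

Proposition 2 rules out our reductions for the quadratic cost studied in [3], and for $p=1$. It does not provide an algorithm. Whether exact OT between images with these costs and binary-encoded masses belongs to NC is not settled here.

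## Appendix A. Proof of Corollary 2

We use two published facts.

- For some $\alpha>0$ and all large $N$, there is an $N$-node network whose capacities are affine and nonnegative on an interval $I$, and whose maximum flow value $\mathrm{mf}(\lambda)$ has at least $2^{\alpha N}$ linear pieces on $I$ [16], [19].
- A family of $B$ bivariate polynomials of degree at most $D$ has $O((BD)^2)$ sign patterns [20].

Take $I$ compact and $N=\Theta(\sqrt M)$. Apply (8) with a fixed $U$ valid throughout $I$, and pad the images with zeros. The images depend affinely on $(\lambda,F)\in I\times[0,U+1]$.

By Theorem 1, the continuous piecewise affine function $W_c-\Theta$ vanishes exactly where $F\le\mathrm{mf}(\lambda)$. Each linear piece of $\mathrm{mf}$ therefore borders a two-dimensional region on which $W_c-\Theta$ is a nonzero affine function vanishing on that piece. Since $\mathrm{mf}$ is concave, its pieces lie on different lines. Thus $W_c$ agrees on open sets with at least $2^{\alpha N}$ distinct affine functions.

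Fix the outcomes of the sign tests in the first $k$ layers. Every value computed so far is then a quotient of polynomials in $(\lambda,F)$ of degree at most $2^k$. The next layer has $O((B2^L)^2)$ possible outcomes. Altogether there are $2^{O(L(L+\log B))}$ outcomes, and for each the output is one rational function.

If finitely many rational functions cover an affine function on an open set, one of them equals it identically. Hence $2^{O(L(L+\log B))}\ge2^{\alpha N}$. ∎

## Appendix B. Proof of Proposition 6

**Failure of A3w.** Take curves violating (9), and let $\xi=\dot x(0)$. Write $\nabla_xc(x_0,y(t))=q_0+tq_1$, so that $\langle\xi,q_1\rangle=0$. Nondegeneracy lets us define $y(t,\beta)$ locally by

$$\nabla_xc(x_0,y(t,\beta))=q_0+tq_1-\beta\xi/|\xi|^2.$$

This gives (D1).

Put $E(s,t)=c(x(s),y(t))-c(x_0,y(t))$. The function $E_t(s,0)$ is affine and vanishes together with its derivative at $s=0$. It is therefore identically zero. The function $E_{tt}(s,0)$ also vanishes together with its derivative at $s=0$, and its second derivative there is positive.

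Hence $x_1=x(s)$, for any small $s\ne0$, gives $g_t=0$ and $g_{tt}>0$. Since $\dot y(0)\ne0$, nondegeneracy provides $\zeta$ with $g_{t\theta}=-g_{tt}$.

**The two families of power costs.** Suppose that $h$ is smooth near $\omega$ and $z$, that $\nabla^2h(\omega)$ is positive definite, and that

$$\langle\nabla h(z),\omega\rangle=\langle\nabla h(\omega),\omega\rangle,\qquad \omega^\top\nabla^2h(z)\,\omega>\omega^\top\nabla^2h(\omega)\,\omega. \tag{13}$$

Take $x_0=0$, $y_0=\omega$, $x_1=\omega-z$, and $\xi\perp\nabla h(\omega)$ with $|\xi|=1$. Define

$$y(t,\beta)=(\nabla h)^{-1}\big(\nabla h((1+t)\omega)+\beta\xi\big).$$

Homogeneity gives (D1) with $A=0$. Condition (13) gives (D2), with $\zeta$ a suitable positive multiple of $\omega$. It remains to verify (13).

For $L_p^p$, let $\omega=(1,1)$, $q_i=\operatorname{sgn}(z_i)|z_i|^{p-1}$ and $\alpha=(p-2)/(p-1)$. Then (13) reads

$$q_1+q_2=2,\qquad |q_1|^\alpha+|q_2|^\alpha>2.$$

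For $p>2$, take $(q_1,q_2)=(-1,3)$. For $1<p<2$, take $(\frac12,\frac32)$ and use the strict convexity of $q\mapsto q^\alpha$.

For $h=|\cdot|^p$, let $\omega=(1,0)$, and choose $z$ with $|z|=\rho>1$ and $z_1=\rho^{2-p}$. The equality in (13) holds, and the inequality becomes

$$\rho^{p-2}+(p-2)\rho^{-p}>p-1.$$

For $p>2$, this holds for large $\rho$. For $1<p<2$, the two sides agree at $\rho=1$, where the left side has derivative $(p-2)(1-p)>0$. It therefore holds just above $1$. Choosing $\rho$ rational makes all the data algebraic when $p$ is rational. ∎

## References

[1] H. Ling and K. Okada, "An efficient earth mover's distance algorithm for robust histogram comparison," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2007.

[2] G. Auricchio, F. Bassetti, S. Gualandi and M. Veneroni, "Computing Kantorovich-Wasserstein distances on d-dimensional histograms using (d+1)-partite graphs," *NeurIPS*, 2018.

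[3] G. Zhang, Z. Gu, Y. Yuan and D. Sun, "HOT: An efficient Halpern accelerating algorithm for optimal transport problems," arXiv:2408.00598, 2024.

[4] P. M. Jacobs and J. M. Phillips, "Optimizing computational-statistical runtime for Wasserstein distance estimation," arXiv:2605.20122, 2026.

[5] J. Blanchet, A. Jambulapati, C. Kent and A. Sidford, "Towards optimal running times for optimal transport," *Oper. Res. Lett.*, 2024.

[6] D. Rohatgi, "Conditional hardness of earth mover distance," *APPROX/RANDOM*, 2019.

[7] A. Andoni, A. Naor and O. Neiman, "Snowflake universality of Wasserstein spaces," *Ann. Sci. Éc. Norm. Supér.*, 2018.

[8] X.-N. Ma, N. S. Trudinger and X.-J. Wang, "Regularity of potential functions of the optimal transportation problem," *Arch. Ration. Mech. Anal.*, 2005.

[9] G. Loeper, "On the regularity of solutions of optimal transportation problems," *Acta Math.*, 2009.

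[10] Y.-H. Kim and R. J. McCann, "Continuity, curvature, and the general covariance of optimal transportation," *J. Eur. Math. Soc.*, 2010.

[11] J. Kitagawa, Q. Mérigot and B. Thibert, "Convergence of a Newton algorithm for semi-discrete optimal transport," *J. Eur. Math. Soc.*, 2019.

[12] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *FOCS*, 2022.

[13] W. T. Tutte, "Toward a theory of crossing numbers," *J. Combin. Theory*, 1970.

[14] L. M. Goldschlager, R. A. Shaw and J. Staples, "The maximum flow problem is log space complete for P," *Theoret. Comput. Sci.*, 1982.

[15] T. Lengauer and K. W. Wagner, "The binary network flow problem is logspace complete for P," *Theoret. Comput. Sci.*, 1990.

[16] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM J. Comput.*, 1999.

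[17] R. M. Karp, E. Upfal and A. Wigderson, "Constructing a perfect matching is in random NC," *Combinatorica*, 1986.

[18] S. Dong, Y. Gao, G. Goranci, Y. T. Lee, R. Peng, S. Sachdeva and G. Ye, "Nested dissection meets IPMs: Planar min-cost flow in nearly-linear time," *SODA*, 2022.

[19] P. J. Carstensen, "Complexity of some parametric integer and network programming problems," *Math. Program.*, 1983.

[20] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, 1993.
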